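# SHARP RESIDUAL BOUNDS FOR A HALPERN-TYPE PROXIMAL ALGORITHM WITH CONSTANT STEP SIZE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the Halpern-type proximal algorithm of Thang, Khoa and Tuyet for variational inequalities with a monotone, $L$-Lipschitz cost mapping on $\mathbb R^n$, $n\ge6$. We take the weights $\alpha_k=1/(k+2)$ and a constant step size $\lambda$ with $1/N\le\lambda L\le b<1$. For these parameters we determine, up to constant factors, the worst-case value of the smallest residual in the first $N$ iterations. For fixed $\lambda L$, its order is $N^{-5/6}$ for equations and $N^{-1/2}$ for general problems. For general problems, a shorter step improves the worst case: the best constant step has order $N^{-1/5}/L$ and gives the order $N^{-7/10}$.

**Keywords:** *Variational inequalities; monotone; proximal operator; Halpern iteration; convergence rate; lower bound.*

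## 1. Introduction

Let $C\subset\mathbb R^n$ be closed and convex, $f:\mathbb R^n\to\mathbb R^n$ monotone and $L$-Lipschitz, and $g$ convex. The associated variational inequality problem reads:

$$\text{Find } x^*\in C \text{ such that } \langle f(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\quad\forall x\in C. \tag{1}$$

When $C=\mathbb R^n$ and $g=0$, we call (1) an *equation*.

Thang, Khoa and Tuyet [1], following [2], solve (1) by a proximal step, a correction of adaptive length $\rho_k$, and a Halpern step [3] towards $x^0$. They prove convergence to the solution nearest to $x^0$, without a rate. The correction is that of the projection and contraction method [4], [5]. Without the Halpern step, that method has smallest residual $O(N^{-1/2})$ and ergodic gap $O(1/N)$ [6].

The Halpern step is also an acceleration device. It gives residual $O(1/N)$ for nonexpansive mappings [7], [8] and for several extragradient and splitting schemes [9], [10], [11]. These results do not cover the length $\rho_k$, which depends on the current point.

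We therefore ask how much the Halpern step accelerates the algorithm of [1], and which step size makes the best use of it. For $\alpha_k=1/(k+2)$, $n\ge 6$ and a constant step with $\sigma=\lambda L\in[1/N,b]$, $b<1$, we prove that the smallest normalized residual in $N$ iterations has worst-case order

$$\frac1{\sigma N}+\frac1{\sigma^{2/3}N^{5/6}}+\frac{\sigma}{N^{1/2}}.$$

For equations the last term is absent. To our knowledge, the resulting rates $N^{-5/6}$ and $N^{-7/10}$ are the first worst-case residual bounds better than $N^{-1/2}$ for this correction. They are slower than the rates in [9], [10], and our lower bounds show that this gap belongs to the algorithm itself. Remark 1 shows how to close it by changing the weights.

The proof uses the Lyapunov function of [8], [9] for an auxiliary implicit iteration, and it adapts the extragradient residual estimate of [12]. The lower bounds come from oscillations which the rule for $\rho_k$ itself sustains. We analyze them by the classical method of averaging [13].

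## 2. Preliminaries

**Definition 1.** A mapping $F:\mathbb R^n\to\mathbb R^n$ is *monotone* if
$$G(x,y):=\langle F(x)-F(y),x-y\rangle\ge0\quad\forall x,y.$$
It is *$\sigma$-Lipschitz* if $\|F(x)-F(y)\|\le\sigma\|x-y\|$ for all $x,y$.

**Definition 2.** Let $g:\mathbb R^n\to(-\infty,+\infty]$ be convex, lower semicontinuous and finite somewhere on $C$. We set
$$\operatorname{Prox}_{\lambda g}(y)=\operatorname*{argmin}_{x\in C}\{\lambda g(x)+\tfrac12\|x-y\|^2\}.$$

We use the following standard facts [14]. The mapping $\operatorname{Prox}_{\lambda g}$ is the resolvent of $\lambda\partial(g+\iota_C)$, where $\iota_C$ is the indicator function. The operator $A=\lambda(f+\partial(g+\iota_C))$ is maximal monotone, and its zeros are the solutions of (1). Resolvents of maximal monotone operators are everywhere defined and nonexpansive.

**Lemma 1.** *If $F$ is monotone and $\sigma$-Lipschitz, then for all $p,x,y$,*
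$$G(x,y)\le G(p,y)+\sigma\|p+y-2x\|^2.$$

*Proof.* Put $x'=p+y-x$. Expanding the inner products gives
$$G(p,x)+G(x,y)+G(p,x')+G(x',y)=G(p,y)+G(x,x').$$
Every term is nonnegative, and $G(x,x')\le\sigma\|x-x'\|^2$. □

The next lemma applies in either of two real Euclidean spaces. The first is $\mathbb C$, with $\Lambda=1$ and $\mathbf 1=1$. The second is $\mathbb C^2$, with
$$\langle Z,Z'\rangle=\tfrac13\operatorname{Re}(2Z_1\overline{Z_1'}+Z_2\overline{Z_2'}),\qquad\Lambda=\operatorname{diag}(1,2),\qquad\mathbf 1=(1,1).$$
In both spaces, $\|\mathbf 1\|=1$ and $e^{i\tau\Lambda}$ is an isometry.

**Lemma 2.** *Let $0<\omega\le\theta$ with $\theta$ sufficiently small. Suppose that $\rho_j=1+O(\theta)$ and*
$$Z^{j+1}=Z^j-i\omega\rho_j\Lambda Z^j+i\omega(\rho_j-1)\Lambda\mathbf 1+O\big(\omega^2(1+\|Z^j\|)\big). \tag{2}$$
*Fix $k$ with $a=\|Z^k\|\ge\frac12$. Put $\tau_j=\omega(\rho_k+\dots+\rho_{j-1})$, and let $k'$ be the first index with $\tau_{k'}\ge2\pi$. Then $\pi/\omega\le k'-k\le4\pi/\omega$, and*
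$$Z^j=e^{-i\tau_j\Lambda}Z^k+O(\theta a)\qquad(k\le j\le k'), \tag{3}$$
$$e^{i\tau_{k'}\Lambda}Z^{k'}=Z^k+i\Lambda\sum_{j=k}^{k'-1}\omega(\rho_j-1)e^{i\tau_{j+1}\Lambda}\mathbf 1+O(\omega a). \tag{4}$$

*Proof.* The bounds on $k'-k$ follow from $\rho_j=1+O(\theta)$. In (2) we may replace $I-i\omega\rho_j\Lambda$ by $e^{-i\omega\rho_j\Lambda}$ without changing the order of the error. Hence $U^j=e^{i\tau_j\Lambda}Z^j$ satisfies
$$U^{j+1}-U^j=i\omega(\rho_j-1)\Lambda e^{i\tau_{j+1}\Lambda}\mathbf 1+O\big(\omega^2(1+\|U^j\|)\big).$$
There are $O(1/\omega)$ steps, so $\|U^j\|=O(a)$ throughout. Summation gives (3) and (4). □

We call the passage from $k$ to $k'$ a *turn*.

## 3. Convergence Rate of the Proximal Algorithm

We take $g$ as in Definition 2 and assume:

$(A_1)$ $f$ is monotone and $L$-Lipschitz on $\mathbb R^n$;

$(A_2)$ the solution set $\mathrm{Sol}$ of (1) is nonempty.

With our parameters, the method of [1] is as follows.

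**Algorithm.** Take $x^0\in\mathbb R^n$, $\lambda\in(0,1/L)$ and $\alpha_k=1/(k+2)$.

*Step 1.* Compute $y^k=\operatorname{Prox}_{\lambda g}(x^k-\lambda f(x^k))$.

*Step 2.* Put $d^k=x^k-y^k-\lambda(f(x^k)-f(y^k))$ and $\rho_k=\langle x^k-y^k,d^k\rangle/\|d^k\|^2$.

*Step 3.* Put $x^{k+1}=\alpha_kx^0+(1-\alpha_k)(x^k-\rho_kd^k)$, increase $k$ and return to Step 1.

In [1] the method stops when $x^k=y^k$, which is equivalent to $d^k=0$. For convenience we let it continue with $\rho_k=1$. This does not affect the quantity that we study,
$$\mathcal E_\chi(N,\sigma)=\sup\ \frac{\min_{0\le k\le N}\|x^k-y^k\|/\lambda}{L\operatorname{dist}(x^0,\mathrm{Sol})},\qquad\sigma=\lambda L.$$
For $\chi=1$, the supremum is over all problems satisfying $(A_1)$–$(A_2)$ and all $x^0\notin\mathrm{Sol}$. For $\chi=0$, only equations are admitted.

We begin with upper bounds. Fix $b<1$ and let $\sigma\le b$. In Lemmas 3–5, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $b$. After translation and scaling, $x^0=0$ and the nearest solution $x^*$ has norm one. Write $F=\lambda f$ and
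$$u^k=x^k-y^k,\quad m^k=F(x^k)-F(y^k),\quad h^k=\frac{x^{k+1}}{k+1},\quad D_k=(k+1)\|d^k\|.$$
Then
$$d^k=u^k-m^k\in A(y^k),\qquad x^{k+1}=x^k-\rho_kd^k-h^k.$$

**Lemma 3.** *For every $k$:*

(i) *$\|m^k\|\le\sigma\|u^k\|$, $\|u^k\|\asymp\|d^k\|$ and $\|u^k-\rho_kd^k\|\le\|m^k\|$;*

(ii) *$\rho_k\ge\frac12$, $|\rho_k-1|\lesssim\sigma$ and*
$$(\rho_k-1)\|d^k\|^2=\langle m^k,d^k\rangle=\langle m^k,u^k\rangle-\|m^k\|^2; \tag{5}$$

(iii) *$\|x^k\|\le2$, $\|d^k\|\lesssim1$, $D_{k+1}\lesssim D_k+1$ and $\|h^{k+1}-h^k\|\lesssim(D_k+1)/(k+1)^2$.*

*Proof.* Part (i) follows from $(A_1)$ and the fact that $\rho_kd^k$ is the projection of $u^k$ on $\mathbb Rd^k$. Identity (5) follows from the definition of $\rho_k$. Together with
$$2\langle u^k,d^k\rangle=\|u^k\|^2+\|d^k\|^2-\|m^k\|^2\ge\|d^k\|^2,$$
it gives (ii).

As in [1], the inequality $\langle d^k,y^k-x^*\rangle\ge0$ yields
$$\|x^k-\rho_kd^k-x^*\|^2\le\|x^k-x^*\|^2-\rho_k^2\|d^k\|^2.$$
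Hence $\|x^k-x^*\|\le1$ by induction, and $\|d^k\|\le2$. The remaining estimates follow from
$$\|u^{k+1}-u^k\|\le3\|x^{k+1}-x^k\|,\qquad h^{k+1}-h^k=\frac{x^{k+2}-x^{k+1}-h^k}{k+2}.\qquad\square$$

For a starting index $K$, put
$$S_J=\sum_{k=K}^J|\rho_k-1|.$$
The next lemma bounds the residuals in terms of $S_J$. Lemma 5 then bounds $S_J$ in terms of the residuals.

**Lemma 4.** *Let $M\ge1$, $D_K\le M$ and $J\ge K$. If $S_j\le M\sqrt{j+1}$ for $K\le j<J$, then*
$$\sum_{k=K}^JD_k^2\lesssim M^2(J+1).$$

*Proof.* We compare $x^k$ with an implicit iteration that uses the same lengths $\rho_k$. Put $t_K=K+1$ and $t_{k+1}=t_k+\rho_k$, so that $t_k\asymp k+1$. Starting from $z^K=y^K$ and $q^K=d^K$, define
$$t_{k+1}z^{k+1}=t_k(z^k-\rho_kq^{k+1}),\qquad q^{k+1}\in A(z^{k+1}). \tag{6}$$
This is a resolvent step from $(t_k/t_{k+1})z^k$. Therefore $\|z^{k+1}-x^*\|\le\max\{\|z^k-x^*\|,1\}$, and $\|z^k\|\lesssim1$.

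We have $z^k-z^{k+1}=(\rho_k/t_{k+1})(t_kq^{k+1}+z^k)$. Monotonicity of $A$ thus gives $\langle q^{k+1}-q^k,t_kq^{k+1}+z^k\rangle\le0$, and so
$$\|t_kq^{k+1}+z^k\|\le\|t_kq^k+z^k\|.$$
For $\mathcal L_k=\|t_kq^k+z^k\|^2-\|z^k\|^2$, this inequality and (6) imply
$$\mathcal L_{k+1}=(t_k^2+\rho_k^2)\|q^{k+1}\|^2+2t_k\langle q^{k+1},z^k\rangle\le\mathcal L_k+\rho_k^2\|q^{k+1}\|^2,$$
$$t_k^2\|q^{k+1}\|^2\le2(\mathcal L_k+c_0),\qquad c_0=2\sup_j\|z^j\|^2.$$
Thus $\mathcal L_k+c_0$ grows by a factor of at most $1+2\rho_k^2/t_k^2$ in each step. The product of these factors is bounded, and $\mathcal L_K\lesssim M^2$. Consequently,
$$\|q^{k+1}\|+\|z^{k+1}-z^k\|\lesssim M/(k+1). \tag{7}$$

Let $e^k=x^k-z^k$ and $\tilde e^k=e^k-\rho_k(d^k-q^{k+1})$. Monotonicity at $y^k$ and $z^{k+1}$ gives
$$\langle d^k-q^{k+1},e^k\rangle\ge\langle d^k-q^{k+1},u^k+z^{k+1}-z^k\rangle.$$
Using $\langle d^k,u^k\rangle=\rho_k\|d^k\|^2$, estimate (7) and Young's inequality, we obtain
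$$\|\tilde e^k\|^2\le\|e^k\|^2-\tfrac18\|d^k\|^2+\frac{c_1M^2}{(k+1)^2}, \tag{8}$$
where $c_1$ depends only on $b$. Step 3 and (6) also give
$$(k+2)e^{k+1}=(k+1)\tilde e^k+\Big(\frac{(k+1)\rho_k}{t_k}-1\Big)z^{k+1}.$$
Let $\beta_k$ be the norm of the last term. Since $|t_k-k-1|\le S_k$, we have $\beta_k\lesssim|\rho_k-1|+S_k/(k+1)$. The hypothesis therefore yields
$$\sum_{k=K}^{J-1}\beta_k\lesssim M\sqrt{J+1}.$$

Finally, define $Y_k\ge0$ by
$$Y_k^2=(k+1)^2\|e^k\|^2+\tfrac18\sum_{j=K}^{k-1}D_j^2+c_1M^2(J+1-k).$$
By (8) and the triangle inequality, $Y_{k+1}\le Y_k+\beta_k$ for $k<J$. Since $e^K=u^K$, we have $Y_K\lesssim M\sqrt{J+1}$, and the same bound follows for $Y_J$. One more use of (8) gives $\sum_{k=K}^JD_k^2\le8Y_J^2$. □

**Lemma 5.** *Under the hypotheses of Lemma 4, suppose also that $D_k>M$ for $K<k\le J$. Then*
$$S_J\lesssim\log(J+2)+\Big(\frac\sigma{M^2}+\chi\sigma^2\Big)(J+1),$$
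*where $\chi=0$ for equations and $\chi=1$ in general.*

*Proof.* Put
$$\delta_k=\frac{D_k^2+1}{(k+1)^3},\qquad\mathcal R=M^2\log(J+2),\qquad\mathcal M=\sum_{k=K}^J(k+1)^2\|m^k\|^2.$$
By a *weighted sum* we mean a sum with weights $(k+1)^2$, starting at $K$ and ending no later than $J$.

Lemma 4 applies to every final index up to $J$. Summation by parts therefore shows that weighted sums of $\delta_k$ are $O(\mathcal R)$. It also shows that weighted sums of $\Phi_k-\Phi_{k+1}$ are at most $O(\mathcal R)$ whenever
$$0\le\Phi_k\lesssim(D_k^2+1)/(k+1)^2.$$
Every telescoping term below is of this kind, by Lemma 3.

We first show that
$$\mathcal M\lesssim\mathcal R+\sigma^2(1+\chi M^2)(J+1). \tag{9}$$
For $\chi=1$, this follows from $\|m^k\|\lesssim\sigma\|d^k\|$ and Lemma 4.

For an equation, $u^k=F(x^k)$ and $d^k=F(y^k)$. Put $\Delta=u^{k+1}-u^k$. Monotonicity and the Lipschitz condition give
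$$\langle\Delta,d^k+h^k/\rho_k\rangle\le0,\qquad\|\Delta+m^k\|\le\sigma\|x^{k+1}-y^k\|\le\sigma(\|m^k\|+\|h^k\|).$$
Hence $\Phi_k=\|u^k+h^k\|^2$ satisfies
$$\begin{aligned}\Phi_{k+1}-\Phi_k&=2\langle\Delta,u^k+h^k\rangle+\|\Delta\|^2+O(\delta_k)\\&\le\|\Delta+m^k\|^2-\|m^k\|^2+2(1-1/\rho_k)\langle\Delta,h^k\rangle+O(\delta_k)\\&\le-\tfrac{1-b^2}2\|m^k\|^2+O\big(\sigma^2(k+1)^{-2}+\delta_k\big).\end{aligned}$$
Taking the weighted sum proves (9).

Next we estimate $\langle m^k,u^k\rangle=G(x^k,y^k)$, for both values of $\chi$. With $v^k=d^k+h^k$, we have
$$y^{k+1}-y^k=-v^{k+1}+p^k,\qquad p^k=(u^k-\rho_kd^k)-m^{k+1}+h^{k+1}-h^k.$$
Here $\|p^k\|^2\lesssim\|m^k\|^2+\|m^{k+1}\|^2+\delta_k$. Since $A-F$ is monotone, for $j=1,2$,
$$0\le G(y^k,y^{k+j})\le\langle v^{k+j}-v^k,y^{k+j}-y^k\rangle+O(\delta_k).$$
For $j=1$, Young's inequality gives
$$\tfrac12\|v^{k+1}-v^k\|^2\le\|v^k\|^2-\|v^{k+1}\|^2+2\|p^k\|^2+O(\delta_k).$$
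For $j=2$, it gives
$$2G(y^k,y^{k+2})\le\|v^k+v^{k+1}\|^2-\|v^{k+1}+v^{k+2}\|^2+\|p^k+p^{k+1}\|^2+O(\delta_k).$$
So the weighted sums of $\|v^{k+1}-v^k\|^2$ up to $J-1$, and of $G(y^k,y^{k+2})$ up to $J-2$, are $O(\mathcal R+\mathcal M)$.

Apply Lemma 1 with $(p,x,y)=(y^k,x^{k+2},y^{k+2})$, and note that
$$y^k+y^{k+2}-2x^{k+2}=v^{k+1}-v^{k+2}+p^{k+1}-p^k-2(u^{k+1}-\rho_{k+1}d^{k+1})+2h^{k+1}.$$
Taking the weighted sum, we get
$$\sum_{k=K+2}^J(k+1)^2\langle m^k,u^k\rangle\lesssim\mathcal R+\mathcal M+\sigma(J+1). \tag{10}$$

For $K<k\le J$, identity (5) and $D_k>M$ imply
$$|\rho_k-1|\le M^{-2}(k+1)^2\big(\langle m^k,u^k\rangle+\|m^k\|^2\big).$$
The indices $K$ and $K+1$ contribute $O(1)$ to $S_J$. The lemma now follows from (9) and (10). □

We turn to lower bounds. In our examples $g=0$, $C$ is a subspace, and $F=\lambda f$ is positively homogeneous. Thus $0\in\mathrm{Sol}$, and the vectors $u,m,d$ are positively homogeneous functions of the current point. For $X^k=(k+1)x^k$, the algorithm becomes
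$$X^{k+1}=X^k-\rho_kd(X^k)+x^0,\qquad\|x^k-y^k\|=\frac{\|u(X^k)\|}{k+1}. \tag{11}$$

In Lemmas 6 and 7, $u,m,d$ are evaluated at $X^k$, and a superscript $+$ denotes the next iterate. We fix a small absolute constant $\theta>0$, and afterwards a small absolute constant $\eta\in(0,1)$. We put
$$\kappa=\theta^4\sigma,\qquad\omega=\eta N^{-1/2}.$$
Constants in $O(\cdot)$ are independent of $\theta,\eta,\sigma,N$. Constants in $\asymp$ and $\gtrsim$ may depend on $\theta$, and they depend on $\eta$ only when we substitute the value of $\omega$.

**Lemma 6.** *If $n\ge4$, $0<\sigma<1$ and $\kappa\ge N^{-1/2}$, then $\mathcal E_0(N,\sigma)\gtrsim\sigma^{-2/3}N^{-5/6}$.*

*Proof.* Additional coordinates can be kept equal to zero, so we work in $\mathbb C\times\mathbb R^2$. Let $\psi(s,\zeta)$ be the projection of $s$ on $[-\zeta_+,\zeta_+]$, where $\zeta_+=\max\{\zeta,0\}$. Put $\nu=i\omega+\omega^2$ and $\zeta(\xi)=-\omega\theta^{-2}\operatorname{Re}\xi$. Define
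$$F(\xi,r,s)=\big(\nu\xi,\ \kappa r,\ \kappa(r+s+\psi(s,\zeta(\xi)))\big),\qquad x^0=(\theta,1,1).$$
The function $\psi$ is nondecreasing in $s$ and 1-Lipschitz in each variable. Since $\omega\le\kappa\le\theta^4$, the Lipschitz constant of $F$ is at most $7\kappa\le\sigma$. For differences between two points,
$$\begin{aligned}\langle\Delta F,\Delta X\rangle&\ge\omega^2|\Delta\xi|^2+\kappa\big(\tfrac34|\Delta s|^2-|\Delta s||\Delta\zeta|\big)\\&\ge\omega^2|\Delta\xi|^2-\tfrac\kappa3|\Delta\zeta|^2\ge0.\end{aligned}$$
So $F$ is monotone. By (5), $\rho_k=1+O(\kappa)$.

Write $X^k=(\xi_k,r_k,s_k)$ and $Z^k=1-i\omega\xi_k/\theta$. Since $d_\xi=\nu(1-\nu)\xi$, recursion (11) shows that $Z^k$ satisfies (2).

We first control the real coordinates. We have $r^+=(1-\rho\kappa(1-\kappa))r+1$. With $\tilde r=r-1/\kappa$, this gives
$$|\tilde r_k|\le\kappa^{-1}(1-\kappa/2)^k+O(1),\qquad\kappa r_k\gtrsim\min\{1,\kappa(k+1)\}. \tag{12}$$
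Moreover, $u_s=O(1+\kappa|s|)$, and for some $\vartheta\in[1,2]$,
$$d_s=1+\kappa\tilde r+\kappa\vartheta s+O(\kappa+\kappa^2|s|).$$
Therefore $|s^+|\le(1-\kappa/2)|s|+O(\kappa(1+|\tilde r|))$, and so $|s_k|=O(1+k(1-\kappa/2)^k)$. For $k\ge k_0:=\lceil\kappa^{-3/2}\rceil$, it follows that
$$\tilde r,\ s=O(1),\qquad u_r,\ u_s,\ d_r,\ d_s=1+O(\kappa). \tag{13}$$
Recursion (2) also gives $|Z^{k_0}|=1+O(\sqrt\kappa)$.

Now we compute $\rho_k$ when $k\ge k_0$ and $\omega|Z|=O(\theta)$. At both $X^k$ and $X^k-u$, the value of $\zeta$ is $\theta^{-1}\operatorname{Im}Z+O(1)$. So, for an absolute constant $c$, the difference between the two values of $\psi$ equals $u_s$ if $\operatorname{Im}Z\ge c\theta$ and vanishes if $\operatorname{Im}Z\le-c\theta$. It is $O(1)$ in all cases. Furthermore,
$$\langle m_\xi,d_\xi\rangle=-\omega^4|u_\xi|^2=O(\omega^2),\qquad\|d\|^2=(2+\theta^2|Z|^2)(1+O(\theta)).$$
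Put $\gamma(a)=\kappa/(2+\theta^2a^2)$. By (5), we have $\rho-1=O(\gamma(|Z|))$, and more precisely
$$\rho-1=\gamma(|Z|)\cdot\begin{cases}4+O(\theta),&\operatorname{Im}Z\ge c\theta,\\3+O(\theta),&\operatorname{Im}Z\le-c\theta.\end{cases} \tag{14}$$

Consider a turn that starts at $Z^k=ae^{i\varphi}$, where $k\ge k_0$ and
$$a\ge\tfrac12,\qquad\omega a\le\theta\gamma(a). \tag{15}$$
By (3), the sign of $\sin(\varphi-\tau_j)$ decides which case of (14) holds, except when $\tau_j$ lies in intervals of total length $O(\theta)$. The sum in (4) is a Riemann sum with mesh $\omega(1+O(\theta))$. The constant 3 integrates to zero against $e^{i\tau}$, while
$$i\int_{\varphi-\pi}^{\varphi}e^{i\tau}\,d\tau=2e^{i\varphi}.$$
Hence $|Z^{k'}|=a+\gamma(a)(2+O(\theta))$.

Let $a_l$ be the modulus after $l$ consecutive turns starting at $k_0$. Since $\gamma(a)\asymp\kappa/a^2$ for $a\ge\frac12$, we have $a_{l+1}^3-a_l^3\asymp\kappa$ as long as (15) holds. Thus $a_l^3\asymp1+\kappa l$. For $l\le\omega N$,
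$$\omega(1+\kappa l)\le(\eta+\eta^2)\kappa.$$
If $\eta$ is small enough, induction shows that (15) holds for all these turns. They cover the indices $k_0\le k\le N$, and so
$$|Z^k|\asymp(1+\kappa\omega k)^{1/3}\qquad(k_0\le k\le N).$$

For these indices $\|u\|\asymp\|d\|\asymp|Z^k|$. By (11),
$$\|x^k-y^k\|\gtrsim(\kappa\omega)^{1/3}N^{-2/3}\gtrsim\sigma^{1/3}N^{-5/6}.$$
For $k<k_0$, estimate (12) gives $\|x^k-y^k\|\gtrsim\kappa^{3/2}\ge\kappa^{1/3}N^{-5/6}$. Since $\operatorname{dist}(x^0,\mathrm{Sol})\le2$, division by $\sigma$ completes the proof. □

**Lemma 7.** *If $n\ge6$, $0<\sigma<1$ and $\kappa^2\ge N^{-1/2}$, then $\mathcal E_1(N,\sigma)\gtrsim\sigma N^{-1/2}$.*

*Proof.* We work in $\mathbb C^2\times\mathbb R^2$, with the inner product of Section 2 on $\mathbb C^2$. Define a linear form $\ell$ and its representing vector $w$ by
$$\ell(\xi)=\langle w,\xi\rangle=\operatorname{Re}(e^{i\pi/4}\xi_1+e^{3i\pi/4}\xi_2).$$
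Then $\ell(\mathbf 1)=0$ and $\|w\|<3$. Take
$$F(\xi,r,s)=\big(i\omega\Lambda\xi-\kappa sw,\ 0,\ \kappa\ell(\xi)\big),\quad C=\mathbb C^2\times\{(0,0)\},\quad x^0=(\theta\mathbf 1,1,0).$$
The mapping $F$ is linear and skew, with norm at most $5\kappa\le\sigma$. By (5),
$$\rho-1=-\|m\|^2/\|d\|^2=O(\kappa^2).$$

Put $Z=\mathbf 1-i\omega\Lambda\xi/\theta$. Direct computation gives $u=(u_\xi,r,s)$, where $u_\xi=\theta(\mathbf 1-Z)-\kappa sw$, and
$$m=\big(i\omega\Lambda u_\xi-\kappa sw,\ 0,\ \kappa\ell(u_\xi)\big),$$
$$d=\big(\theta(\mathbf 1-Z)-i\omega\Lambda u_\xi,\ r,\ s-\kappa\ell(u_\xi)\big).$$
Since $r^+=(1-\rho)r+1$, we always have $r=1+O(\kappa^2)$.

We claim that $|s|\le5\kappa\theta(1+\|Z\|)$ at every step. This holds initially. When it holds, $\|u_\xi\|=O(\theta(1+\|Z\|))$, so (11) gives (2) at that step. In particular, $1+\|Z^+\|=(1+O(\omega))(1+\|Z\|)$. Also
$$|s^+|=|(1-\rho)s+\rho\kappa\ell(u_\xi)|\le3\kappa\theta\|Z\|+O(\kappa^2|s|).$$
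This proves the claim, and with it (2), for all steps.

For $\|Z\|\ge\frac14$, using $\omega\le\kappa^2$, we now obtain
$$\|m\|^2=\kappa^2\theta^2\big(\ell(Z)^2+O(\theta)\|Z\|^2\big),\qquad\|d\|^2=(1+\theta^2\|Z\|^2)(1+O(\theta)).$$
Thus, with $\gamma(a)=\kappa^2\theta^2a^2/(1+\theta^2a^2)$,
$$\rho-1=-\gamma(\|Z\|)\big(\ell(Z/\|Z\|)^2+O(\theta)\big).$$

Consider a turn starting at $Z^k=aW$, where $\|W\|=1$ and (15) holds with the present $\gamma$. In the trigonometric polynomial $\ell(e^{-i\tau\Lambda}W)^2$, the coefficients of $e^{-i\tau}$ and $e^{-2i\tau}$ are $\frac i2\overline{W_1}W_2$ and $\frac i4W_1^2$. Hence (3) and (4) give
$$e^{i\tau_{k'}\Lambda}Z^{k'}=aW+\pi\gamma(a)\big(\Gamma(W)+O(\theta)\big),\qquad\Gamma(W)=(\overline{W_1}W_2,\,W_1^2).$$
Let $H(W)=\operatorname{Re}(\overline{W_1}^{\,2}W_2)$. This function is invariant under $e^{i\tau\Lambda}$, its gradient is $3\Gamma$, and $\langle\Gamma(W),W\rangle=H(W)$. Write $Z^{k'}=a'W'$ with $\|W'\|=1$. Since $\gamma(a)/a=O(\theta)$, Taylor's formula yields
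$$a'=a+\pi\gamma(a)\big(H(W)+O(\theta)\big), \tag{16}$$
$$H(W')=H(W)+\frac{3\pi\gamma(a)}a\big(\|\Gamma(W)\|^2-H(W)^2+O(\theta)\big). \tag{17}$$

On the compact set $\{\|W\|=1,\ \frac12\le H(W)\le\frac34\}$, the function $\|\Gamma\|^2-H^2$ is positive. Indeed, equality in the Cauchy–Schwarz inequality would give $\Gamma(W)=H(W)W$. This forces $|W_1|=|W_2|=H(W)$, and then $H(W)=1$.

For small $\theta$, equation (17) therefore shows that $H$ does not decrease in a turn starting in this set. In any turn satisfying (15), it changes by less than $\frac14$. Since $Z^0=\mathbf 1+O(\omega)$, the inequality $H\ge\frac12$ holds initially and is preserved.

We have $\gamma(a)\asymp\kappa^2$ for $a\ge\frac12$. By (16), the norm after $l$ turns is $a_l\asymp1+\kappa^2l$ as long as (15) holds. For $l\le\omega N$, we have $\omega(1+\kappa^2l)\le(\eta+\eta^2)\kappa^2$, so a small $\eta$ again guarantees (15). Consequently, for $0\le k\le N$,
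$$\|u(X^k)\|\asymp\|Z^k\|\asymp1+\kappa^2\omega k.$$
By (11), $\|x^k-y^k\|\gtrsim\kappa^2\omega\gtrsim\sigma^2N^{-1/2}$. Since $\|x^0\|\le2$, the lemma follows. □

**Theorem 1.** *Let $0<b<1$ and $1/N\le\sigma\le b$. Let $n\ge4$ if $\chi=0$, and $n\ge6$ if $\chi=1$. Then*
$$\mathcal E_\chi(N,\sigma)\asymp\frac1{\sigma N}+\frac1{\sigma^{2/3}N^{5/6}}+\chi\frac\sigma{N^{1/2}}. \tag{18}$$
*The upper bound holds for all $n,N\ge1$ and $0<\sigma\le b$, with a constant depending only on $b$. The lower bound holds for $1/N\le\sigma<1$, with an absolute constant.*

*Proof.* For the upper bound, put
$$M=M_0\big(1+\sigma^{1/3}N^{1/6}+\chi\sigma^2N^{1/2}\big),$$
where $M_0\ge1$ is large and depends only on $b$. By Lemma 3, $D_0\le M$. Let $K$ be the largest index in $[0,N]$ with $D_K\le M$. We distinguish two cases.

*Case A.* If $K\ge N/2$, then $\|d^K\|\le2M/N$.

*Case B.* Let $K<N/2$. We prove by induction that $S_J\le M\sqrt{J+1}$ for $K\le J\le N$. If this holds for the indices below $J$, then Lemma 5 gives
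$$S_J\le c_2\Big(1+\frac{\sigma\sqrt N}{M^2}+\chi\sigma^2\sqrt N\Big)\sqrt{J+1}\le\frac{c_2}{M_0}M\sqrt{J+1},$$
where $c_2$ depends only on $b$. Taking $M_0\ge c_2$ completes the induction. Lemma 4 now yields $\sum_{k=K}^ND_k^2\lesssim M^2N$. Hence some $k\in[N/2,N]$ has $D_k\lesssim M$.

In both cases $\min_{k\le N}\|u^k\|\lesssim M/N$. Division by $\sigma$ gives the upper bound.

For the lower bound, first take $F(x)=\sigma x$ on $\mathbb R$ and $x^0=1$. By (11),
$$|x^k-y^k|=\frac{1-(1-\sigma)^{k+1}}{k+1}.$$
Therefore, for every $\sigma\in(0,1)$,
$$\mathcal E_0(N,\sigma)\gtrsim\min\{1,1/(\sigma N)\}. \tag{19}$$
This gives the first term of (18). Lemmas 6 and 7 give the other two terms when their conditions on $\kappa$ hold. When either condition fails, the corresponding term is at most an absolute multiple of the first. Since $\mathcal E_1\ge\mathcal E_0$, the proof is complete. □

**Corollary 1.** *Let $n\ge6$ and $N\to\infty$.*

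(i) *For each fixed $\sigma\in(0,1)$, we have $\mathcal E_0(N,\sigma)\asymp N^{-5/6}$ and $\mathcal E_1(N,\sigma)\asymp N^{-1/2}$.*

(ii) *Over all constant step sizes,*
$$\inf_{0<\sigma<1}\mathcal E_0(N,\sigma)\asymp N^{-5/6},\qquad\inf_{0<\sigma<1}\mathcal E_1(N,\sigma)\asymp N^{-7/10}.$$
*The second order is attained at $\sigma=\frac12N^{-1/5}$.*

*Proof.* Part (i) is a special case of (18). For (ii), estimate (19) deals with $\sigma<1/N$. For $\sigma\ge1/N$, the second term of (18) is at least $N^{-5/6}$. It decreases in $\sigma$, the third term increases, and both equal $N^{-7/10}$ at $\sigma=N^{-1/5}$. The first term there is $N^{-4/5}$. □

**Remark 1.** The last two terms of (18) arise because the weights $\alpha_k$ ignore the lengths $\rho_k$. To see this, take instead
$$t_0=1,\qquad t_{k+1}=t_k+\rho_k,\qquad\alpha_k=\rho_k/t_{k+1}.$$
Estimate (8) remains valid with $K=0$ and $M\asymp1$, and now $t_{k+1}e^{k+1}=t_k\tilde e^k$. Multiplying (8) by $t_k^2$ and summing gives $\sum_{k\le N}t_k^2\|d^k\|^2\lesssim N$. The smallest normalized residual is then $O(1/(\sigma N))$ for $\sigma\le b$. A different adaptive rule for the weights, designed for nonexpansive mappings, is studied in [15].

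## 4. Conclusions

For the weights $1/(k+2)$ and a constant step size, we have found the sharp worst-case order of the smallest residual of the algorithm of [1]. In dimension at least six, reaching a normalized residual $\varepsilon$ with a fixed step takes $\Theta(\varepsilon^{-6/5})$ iterations for equations and $\Theta(\varepsilon^{-2})$ for general problems. A step of order $\varepsilon^{2/7}/L$ reduces the latter count to $\Theta(\varepsilon^{-10/7})$, and no constant step in $(0,1/L)$ gives a better order.

The worst-case examples depend on $N$. We make no claim about the last iterate, about other prescribed weights, or about step sizes that vary during a run.

## References

[1]. T. V. Thang, N. M. Khoa and P. T. Tuyet, "Proximal algorithm for monotone variational inequality problems," *TNU Journal of Science and Technology*, 2020, doi:10.34238/tnu-jst.3374.

[2]. Y. Shehu, Q. L. Dong and D. Jiang, "Single projection method for pseudo-monotone variational inequality in Hilbert spaces," *Optimization*, vol. 68, pp. 385-409, 2019.

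[3]. B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957-961, 1967.

[4]. B. S. He, "A class of projection and contraction methods for monotone variational inequalities," *Applied Mathematics and Optimization*, vol. 35, pp. 69-76, 1997.

[5]. M. V. Solodov and P. Tseng, "Modified projection-type methods for monotone variational inequalities," *SIAM Journal on Control and Optimization*, vol. 34, pp. 1814-1830, 1996.

[6]. X. Cai, G. Gu and B. He, "On the O(1/t) convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators," *Computational Optimization and Applications*, vol. 57, pp. 339-363, 2014.

[7]. F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405-418, 2021.

[8]. J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," arXiv:2002.08872, 2020.

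[9]. T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm," *Proceedings of ICML*, 2021.

[10]. Q. Tran-Dinh and Y. Luo, "Halpern-type accelerated and splitting algorithms for monotone inclusions," arXiv:2110.08150, 2021.

[11]. R. Jiang and T. Yoon, "Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems," arXiv:2609.30212, 2026.

[12]. E. Gorbunov, N. Loizou and G. Gidel, "Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity," *Proceedings of AISTATS*, 2022.

[13]. J. A. Sanders, F. Verhulst and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, New York, 2007.

[14]. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, Cham, 2017.

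[15]. S. He, H.-K. Xu, Q.-L. Dong and N. Mei, "Convergence analysis of the Halpern iteration with adaptive anchoring parameters," arXiv:2505.10807, 2025.
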